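# A One-Bit Limit and a Sharp Depth Threshold for High-Rate Quantization of ReLU Networks with Symmetric Log-Concave Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Functional high-rate theory designs a scalar quantizer for each weight of a neural network from the sensitivity of the output to that weight. It fixes the network and lets the number of levels $K$ grow, which leaves open how large $K$ must be and how much the design gains. We answer both questions for ReLU networks with independent, symmetric, log-concave weights, on any acyclic graph of depth $L$ and with any square-integrable input. Once $K\ge C_\varepsilon L^{3/2}$, the least mean squared error over all quantizers with interval cells and all decoders is within a factor $1\pm\varepsilon$ of the high-rate prediction. The constant depends only on $\varepsilon$, and the exponent $3/2$ is sharp. In the same range, ordinary Lloyd–Max quantizers with one more bit per weight, used without decoding, come within a factor $1+\varepsilon$ of this optimum. The one bit is also sharp. For layered networks without biases, the relative error is at least $c\min\{L/K^2,K^{-4/3}\}$ for all $K$ and $L$, and wide fully connected Gaussian networks attain this order.**

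***Index Terms*—deep neural network; functional quantization; converse bounds**

## I. Introduction

A network deployed on a small device must be stored with few bits per weight, and the relevant loss is the change in its output. Chatterjee and Varshney [1] brought this problem into distributed functional quantization [2]. They represent a class of functions by random weights on a fixed graph. To edge $e$ they assign a quantizer with point density proportional to $(g_ep_e)^{1/3}$, where $p_e$ is the weight density and $g_e(w)$ is the mean squared derivative of the output when the weight equals $w$. Ordinary quantization would use $p_e^{1/3}$ [3].

The results behind this design, including the asymptotic optimality of substituting the quantized values into the function [4], concern a fixed function as the number of levels $K$ tends to infinity. A network has far more weights than levels. Quantizing all of them switches many rectified linear units (ReLUs) on or off, and these changes propagate through the layers. It is therefore unclear whether other thresholds or a better decoder could do much better. It is also unclear how much $g_e$ contributes, since the examples in [1] are compared with uniform quantization.

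Later work gives limits for linear models [5] and matrix products [6], [7], and compression guarantees for wide networks [8]. The switching of ReLUs under weight perturbations has been bounded for wide fully connected Gaussian networks [9]. Tradeoffs between precision and depth have been studied for quantized activations at infinite width [10] and for trained networks [11]. We know of no converse with the sharp constant that holds uniformly over widths and connection patterns.

Here we prove one for ReLU networks with independent, symmetric, log-concave weights. With $\frac32\log_2L+O_\varepsilon(1)$ bits per weight, no quantizers with interval cells and no decoder beat the high-rate value by more than a factor $1-\varepsilon$. In this range, tailoring the quantizers to the network saves at most one bit per weight, up to a factor $1+\varepsilon$ in error. When $K=o(L^{3/2})$, wide fully connected networks beat the high-rate value by an unbounded factor.

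Several tools are borrowed. The halving of second moments at a ReLU is from [12], and the replacement of ReLUs by independent random gates is due to Hanin and Nica [13]. Rotating a Gaussian vector to study sign changes follows Kane [14]. Our sharpness example uses the known infinite-width correlation recursion [15], [16]. The main new step bounds the effect of a sign change along the rotation by a quantity evaluated at a single time. Random gates reproduce that quantity exactly, so the estimate loses no constant factor per layer.

We first analyze quantizers that ignore the function, then prove the converse, and finally treat very deep networks.

## II. Weight Quantization That Ignores the Function

Consider a finite directed acyclic graph with one output vertex $o$, in which every vertex lies on a path from a source to $o$. The depth $L$ is the largest number of edges on a path. Each source $u$ carries $h_u=X_u$. The input $X$ is independent of the weights and has finite second moments. Its coordinates may be dependent, and a constant coordinate provides biases. Every other vertex computes
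$$z_v=\sum_{e=(u,v)}w_eh_u .$$
Hidden vertices emit $h_v=(z_v)_+$, and the network output is $\Phi=z_o$. Here $x_\pm=\max(\pm x,0)$.

*Assumption 1:* The weights are independent, and each $w_e$ has an even log-concave density $p_e$ with variance $\sigma_e^2>0$.

This assumption holds throughout. It covers centered Gaussian, uniform, and Laplace weights, with shapes and scales that may vary between edges. In [1], weights and inputs lie in $[0,1]$, where a ReLU never switches off. Signed weights make the network nonlinear.

We write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$ and $\|f\|_{1/3}=(\int f^{1/3})^3$. The letters $c,C$ denote positive absolute constants that may change between lines.

Given $\mathbf K=(K_e)$, we compare three mean squared errors (MSEs).

- $D^*(\mathbf K)$ is the infimum of $\mathbb E(\Phi-\hat\Phi)^2$ over all partitions of the range of each $w_e$ into at most $K_e$ intervals, and all measurable functions $\hat\Phi$ of $X$ and the cell indices.
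- $D_{\rm LM}(\mathbf K)$ is the MSE when each weight is replaced by its $K_e$-level Lloyd–Max value and the network is run as usual.
- $H(\mathbf K)$ is the high-rate value of the design in [1, Prop. 1], in the normalization of [2]:

$$H(\mathbf K)=\sum_e\frac{J_e}{12K_e^2},\qquad J_e=\|g_ep_e\|_{1/3},\qquad g_e(w)=\mathbb E\Big[\Big(\frac{\partial\Phi}{\partial w_e}\Big)^2\,\Big|\,w_e=w\Big].$$

The Lloyd–Max quantizer minimizes $\mathbb E(w_e-Q(w_e))^2$, and its levels are the centroids of its cells. It is unique for a log-concave density [17], and hence odd.

Write $\gamma\to v$ for a path from some source $u$ to $v$, with $|\gamma|$ edges. Define
$$\mu(\gamma)=2^{1-|\gamma|}\,\mathbb EX_u^2\prod_{e\in\gamma}\sigma_e^2,\qquad b_v=\sum_{\gamma\text{ from }v\text{ to }o}2^{-|\gamma|}\prod_{e\in\gamma}\sigma_e^2,\qquad b_o=1 .$$

*Lemma 1:* Run the network with weights $w'$ and with weights $w''$. Suppose the pairs $(w_e',w_e'')$ are square integrable, independent of each other and of $X$, and equal in law to their negatives. Suppose $\mathbb Ew_e'w_e''=\rho_e\sigma_e^2$ with $0\le\rho_e\le1$. Then
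$$0\le \mathbb E\Phi'\Phi''-\sum_{\gamma\to o}\mu(\gamma)\prod_{e\in\gamma}\rho_e\le\sum_{v\text{ hidden}}b_v\,\mathbb E(z_v'z_v'')_- . \tag{1}$$

*Proof:* The weights entering $v$ are centered and independent of the outputs of its parents. Therefore
$$\mathbb Ez_v'z_v''=\sum_{e=(u,v)}\rho_e\sigma_e^2\,\mathbb Eh_u'h_u''.$$
Negating these weights shows that $(z_v',z_v'')$ is symmetric. For hidden $v$ it follows that
$$\mathbb Eh_v'h_v''=\tfrac12\mathbb E(z_v'z_v'')_+=\tfrac12\mathbb Ez_v'z_v''+\tfrac12\mathbb E(z_v'z_v'')_- .$$
Unroll the two recursions from $o$. The sources give the path sum, and each $\mathbb E(z_v'z_v'')_-$ has a coefficient in $[0,b_v]$. ∎

For $e=(u,v)$ put $\bar g_e=b_v\mathbb Eh_u^2$. The recursions with $w'=w''=w$ give
$$\mathbb E\Phi^2=\sum_{\gamma\to o}\mu(\gamma),\qquad \sigma_e^2\bar g_e=\sum_{\gamma\to o,\ \gamma\ni e}\mu(\gamma). \tag{2}$$

*Proposition 1:* Let each $Q_e$ be a Lloyd–Max quantizer or the identity, and let $\hat\Phi$ be the output with weights $Q_e(w_e)$. Then
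$$\mathbb E(\Phi-\hat\Phi)^2\le\sum_e\bar g_e\,\mathbb E(w_e-Q_e(w_e))^2 .$$

*Proof:* Write $\mathbb E(w_e-Q_e(w_e))^2=d_e\sigma_e^2$. By the centroid property, both $\mathbb Ew_eQ_e(w_e)$ and $\mathbb EQ_e(w_e)^2$ equal $(1-d_e)\sigma_e^2$. Lemma 1 gives
$$\mathbb E\Phi\hat\Phi\ge\mathbb E\hat\Phi^2=\sum_{\gamma\to o}\mu(\gamma)\prod_{e\in\gamma}(1-d_e).$$
Hence
$$\mathbb E(\Phi-\hat\Phi)^2\le\sum_{\gamma\to o}\mu(\gamma)\Big[1-\prod_{e\in\gamma}(1-d_e)\Big]. \tag{3}$$
Bound the bracket by $\sum_{e\in\gamma}d_e$ and use (2). ∎

We next compute derivatives. Given the outputs of the parents of $v$, the variable $z_v$ has a density unless all those outputs vanish. So, almost surely, every hidden vertex has $z_v\neq0$ or has only zero parents. By induction, a vertex that emits zero continues to do so under small changes of the weights. The network is thus almost surely differentiable in the weights, and its derivative in a direction $\dot w$ satisfies
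$$\dot z_v=\sum_{e=(u,v)}(\dot w_eh_u+w_e\dot h_u),\qquad (h_v,\dot h_v)=\mathbf 1\{z_v>0\}\,(z_v,\dot z_v), \tag{4}$$
with $\dot h_u=0$ at sources. Moreover, $z_v=0$ implies $\dot z_v=0$ almost surely. These facts remain true if one weight is frozen at a nonzero value.

*Proposition 2:* The function $g_e$ takes values in $[0,2\bar g_e]$, has total variation at most $2\bar g_e$, and satisfies $g_e(w)+g_e(-w)=2\bar g_e$ for $w\ne0$. Consequently,
$$\tfrac14\,\bar g_e\|p_e\|_{1/3}\le J_e\le\bar g_e\|p_e\|_{1/3}. \tag{5}$$

*Proof:* Let $e=(u,v)$. If $v=o$, then $g_e\equiv\bar g_e$. Otherwise freeze $w_e=w\neq0$ and differentiate in this weight. Then $\dot h_v=h_u\mathbf 1\{wh_u+S>0\}$, where $S$ is the contribution of the other edges entering $v$.

At every other non-source vertex $v'$, independence gives $\mathbb E\dot z_{v'}^2=\sum_{f=(u',v')}\sigma_f^2\,\mathbb E\dot h_{u'}^2$. If $v'$ is hidden, symmetry gives $\mathbb E\dot h_{v'}^2=\frac12\mathbb E\dot z_{v'}^2$. Unrolling,
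$$g_e(w)=2b_v\,\mathbb E\big[h_u^2\,\mathbf 1\{wh_u+S>0\}\big].$$
We use this formula at $w=0$ as well. It is a mixture of monotone indicator functions, which gives the range and variation bounds.

Given the parents' outputs, $S$ is symmetric and has no atom except possibly at zero. When $wh_u\ne0$, the conditional probabilities of $wh_u+S>0$ and $-wh_u+S>0$ therefore sum to one. This proves the identity.

Finally, nonnegative numbers with $x+y=2\bar g_e$ satisfy $(2\bar g_e)^{1/3}\le x^{1/3}+y^{1/3}\le2\bar g_e^{1/3}$. Integrate against the even function $p_e^{1/3}/2$ and cube. ∎

To keep constants uniform, we need some facts about log-concave laws. Let $\varphi$ and $N$ be the standard normal density and distribution function. Let $P_e$ be the distribution function of $w_e$, and put $T_e=P_e^{-1}\circ N$. This map is odd and increasing, and we may write $w_e=T_e(y_e)$ with independent standard normal $y_e$.

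*Lemma 2:* The derivative $T_e'$ is locally Lipschitz, and
$$T_e'(y)\le\sqrt3\,\sigma_e(1+|y|),\qquad |T_e''(y)|\le(1+2|y|)\,T_e'(y)\ \text{ a.e.}$$
Also, $\mathbb P(|w_e|>t)\le e^{-t/(\sqrt3\sigma_e)}$ and $2\sigma_e^2\le\|p_e\|_{1/3}\le C\sigma_e^2$.

*Proof:* Drop the index. An even log-concave density satisfies $\frac1{12}\le\sigma^2p(0)^2\le\frac12$ [18, Sec. 4].

The function $q=p\circ P^{-1}$ is positive on $(0,1)$ and symmetric about $1/2$. It is concave because $q'=(\log p)'\circ P^{-1}$. Thus
$$q(s)\ge2p(0)\min(s,1-s),\qquad |q'(s)|\le q(s)/\min(s,1-s).$$
We have $T'=\varphi/q(N)$ and $T''/T'=-y-\varphi\,q'(N)/q(N)$. The Mills ratio bound $\varphi\le(1+|y|)\min(N,1-N)$ gives both derivative estimates.

For $t\ge0$, the lower bound on $q$ reads $p(t)\ge2p(0)(1-P(t))$, which integrates to the tail bound. Lastly, $1\le p(0)^{2/3}\int p^{1/3}$ and $\int p^{1/3}=\int(T'^2\varphi)^{1/3}$. ∎

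Combining Lemma 2 with (5) gives
$$J_e\ge\tfrac12\sigma_e^2\bar g_e . \tag{6}$$

*Proposition 3:* For each $\varepsilon>0$ there is $K_0$, depending only on $\varepsilon$, such that if every $K_e\ge K_0$, then
$$D^*(\mathbf K)\le(1+\varepsilon)H(\mathbf K),\qquad D_{\rm LM}(\mathbf K)\le4(1+\varepsilon)H(\mathbf K).$$
For every $K\ge1$, the $K$-level Lloyd–Max error of $w_e$ is at most $C\sigma_e^2/K^2$.

*Proof:* Rescale an edge so that $\sigma_e=1$, and put $p=p_e$. Let $g$ be the constant $1$ or, if $\bar g_e>0$, the function $g_e/\bar g_e$. We construct at most $K$ intervals $I$, with centroids $c_I$, such that
$$\sum_I\Big(\sup_Ig\Big)\int_I(w-c_I)^2p(w)\,dw\le(1+o(1))\frac{\|gp\|_{1/3}}{12K^2}. \tag{7}$$
The term $o(1)$ will be uniform in $p$ and $g$.

Put $M=K^{1/8}$ and $r=\lceil\sqrt K\rceil$. Divide $[-M,M]$ into $2r$ blocks of length $\eta=M/r$. Let $s_j$ be the product of the suprema of $g$ and $p$ on block $j$.

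We have $g\le2$ and $p\le1$, and both have total variation at most $2$. So the excesses of $s_j$ over the infimum of $gp$ on block $j$ sum to at most $6$. By Hölder's inequality,
$$S:=\eta\sum_js_j^{1/3}\le\int(gp)^{1/3}+\eta\,6^{1/3}(2r)^{2/3}=\int(gp)^{1/3}+O(K^{-1/24}).$$

Let $K'=K-2r-2$. Split block $j$ into $n_j=\lfloor K'\eta s_j^{1/3}/S\rfloor+1$ equal cells, and add the two outer cells. This uses at most $K$ cells. The blocks contribute at most
$$\sum_j\frac{s_j\eta^3}{12n_j^2}\le\frac{S^3}{12K'^2}.$$
The outer cells contribute $o(K^{-2})$ by Lemma 2. Since $\|gp\|_{1/3}\ge1/2$, this proves (7).

Taking $g\equiv1$ bounds the Lloyd–Max error for large $K$, and for bounded $K$ that error is at most $\sigma_e^2$. Proposition 1 and (5) then give the bound on $D_{\rm LM}$.

For $D^*$, use the conditional mean as decoder. Given the cells, the weights remain independent. The Efron–Stein inequality [19, Thm. 3.1] bounds the MSE by $\frac12\sum_e\mathbb E(\Phi-\Phi^{(e)})^2$, where $\Phi^{(e)}$ resamples $w_e$ within its cell. By Cauchy–Schwarz, moving $w_e$ from $w$ to $w'$ inside $I$ changes the output by at most $(w-w')^2\sup_Ig_e$ in mean square. Now apply (7) with $g=g_e/\bar g_e$. ∎

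*Example 1:* Consider a chain of $L$ edges with input $1$ and weights uniform on $[-1,1]$. Lloyd–Max quantization is uniform and reverses no signs, so (3) is an equality. Its MSE is $[1-(1-K^{-2})^L]\,\mathbb E\Phi^2$.

On the first $L-1$ edges, use instead one cell for $[-1,0]$ and $K-1$ equal cells for $(0,1]$, with midpoint levels. The output is the same as with $2K-2$ uniform levels on those edges. The MSE becomes
$$\big[1-(1-K^{-2})(1-(2K-2)^{-2})^{L-1}\big]\,\mathbb E\Phi^2 .$$
As $K\to\infty$, the ratio of the two errors tends to $4L/(L+3)$. Tailoring the quantizers can therefore gain a factor arbitrarily close to $4$, which is one bit per weight.

*Example 2:* Symmetry is needed in (5). If the first weight of a chain with $L\ge2$ is uniform on $[\eta-1,\eta]$, where $0<\eta<1$, its sensitivity is proportional to $\mathbf 1\{w>0\}$. For this edge the functional design gains the factor $\eta^{-2}$ at high rate.

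## III. Weight Quantization Tailored to the Function

The *height* of an edge is the length of the longest path that starts with it and ends at $o$. Let $E_m$ be the set of edges of height at most $m$. On any path, the edges in $E_m$ form a final segment of length at most $m$. The set $E_L$ contains every edge.

*Theorem 1:* For each $\varepsilon\in(0,1)$ there is $\Gamma$, depending only on $\varepsilon$, such that for every network satisfying Assumption 1, every $\mathbf K$, and every integer $m\ge1$,
$$D^*(\mathbf K)\ge(1-\varepsilon)\sum_{e\in E_m}\frac{J_e}{12\max\{K_e^2,\ \Gamma^2m^3\}} .$$

Take $m=L$, apply Proposition 3, and note that $H(2\mathbf K)=H(\mathbf K)/4$. After adjusting $\varepsilon$, we obtain the following.

*Corollary 1:* For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, under Assumption 1, if every $K_e\ge C_\varepsilon L^{3/2}$, then
$$(1-\varepsilon)H(\mathbf K)\le D^*(\mathbf K)\le(1+\varepsilon)H(\mathbf K),$$
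$$D_{\rm LM}(\mathbf K)\le(4+\varepsilon)D^*(\mathbf K),\qquad D_{\rm LM}(2\mathbf K)\le(1+\varepsilon)D^*(\mathbf K).$$

Example 1 shows that the constant $4$ cannot be lowered.

To prove Theorem 1, we first find how far the weights can move before the network stops responding linearly. Fix $\delta\le1$. Choose $0<\delta_e\le\delta$ for $e\in E_m$, and set $\delta_e=0$ otherwise. With new independent standard normal variables $\xi_e$, put
$$w_e(t)=T_e\big(y_e\cos\delta_et+\xi_e\sin\delta_et\big).$$
These processes are independent, stationary, and equal in law to their negatives. Write $z_v(t)$ and $\Phi(t)$ for the resulting values. Dots now denote time derivatives, and an omitted time is $0$.

We compare the network with a *gated linear network*. It has the same inputs and weights, but each hidden vertex emits $\tilde h_v=\beta_v\tilde z_v$. The gates $\beta_v$ are independent fair bits that do not change with time. The following is the coupling of [13], adapted to our graphs and to weight derivatives.

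*Lemma 3:* For each non-source vertex $v$, the pairs $(z_v,\dot z_v)$ and $(\tilde z_v,\dot{\tilde z}_v)$ have the same law.

*Proof:* Call the set $\{\pm(h_u,\dot h_u)\}$ the class of $u$. We show along a topological order that the classes have the same joint law in both networks. They agree at the sources.

The pairs $(w_e,\dot w_e)$ entering $v$ are symmetric and independent of each other and of the past. By (4), the conditional law of $(z_v,\dot z_v)$ is symmetric and depends only on the parents' classes. The dependence is the same in both networks.

Now condition also on $\{\pm(z_v,\dot z_v)\}$. If $z_v\ne0$, the ReLU passes the pair or sets it to zero, each with probability $1/2$. The gate does the same. If $z_v=0$, then $\dot z_v=0$ almost surely, and both rules emit zero. ∎

The lemma concerns one time only, whereas the error term in (1) concerns two. The next two inequalities bridge this gap.

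*Lemma 4:*

(a) Every Lipschitz function $f$ on $[0,1]$ satisfies
$$(f(0)f(1))_-\le\tfrac12\int_0^1(\dot f^2-f^2)_+\,dt.$$

(b) Let $f$ be a stationary process whose paths have a locally Lipschitz derivative, with $f,\dot f,\ddot f$ square integrable. Then
$$\mathbb E(\dot f^2-f^2)_+\le\tfrac43\|\dot f\|\,\|\ddot f\|.$$

*Proof:* (a) We may assume $f(0)f(1)<0$, so that $f(s)=0$ for some $s$. Then $f(t)^2\le|t-s|\int\dot f^2$, and hence $\int f^2\le\frac12\int\dot f^2$. It follows that
$$|f(0)f(1)|\le\tfrac14(f(1)-f(0))^2\le\tfrac14\int\dot f^2\le\tfrac12\int(\dot f^2-f^2).$$

(b) Let $\chi(s)=\int_0^s(1-r^2)_+\,dr$. Define $\Psi(x,y)=y^2\chi(x/y)$, with $\Psi(x,0)=0$. For $s=x/y$,
$$\Psi_x=y\chi'(s),\qquad \Psi_y=y\,(2\chi(s)-s\chi'(s)).$$
The last factor equals $s+s^3/3$ for $|s|\le1$ and $\pm4/3$ otherwise. Thus $\Psi$ is continuously differentiable, $|\Psi|\le\frac23y^2$, and $|\Psi_y|\le\frac43|y|$. For almost every $t$,
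$$\frac d{dt}\Psi(f,\dot f)=(\dot f^2-f^2)_++\Psi_y(f,\dot f)\,\ddot f .$$
Integrate over $[0,1]$ and take expectations. The left side vanishes by stationarity, and Cauchy–Schwarz finishes the proof. ∎

*Proposition 4:* With $A=\mathbb E\dot\Phi^2$,
$$(1-Cm^{3/2}\delta)A\le\mathbb E(\Phi(1)-\Phi(0))^2\le A .$$

*Proof:* The upper bound follows from Jensen's inequality and stationarity.

Let $\tau_e=\mathbb ET_e'(y_e)^2/\sigma_e^2$. The Gaussian Poincaré inequality and Lemma 2 give $1\le\tau_e\le12$. We have
$$\dot w_e=\delta_eT_e'(y_e)\xi_e,\qquad \ddot w_e=\delta_e^2\big(T_e''(y_e)\xi_e^2-T_e'(y_e)y_e\big).$$
Hence $\|\dot w_e\|^2=\delta_e^2\tau_e\sigma_e^2$ and $\|\ddot w_e\|\le C\delta_e^2\sigma_e$. For a path $\gamma$, put
$$U_\gamma(t)=\prod_{e\in\gamma}\frac{w_e(t)}{\sigma_e},\qquad a(\gamma)=\sum_{e\in\gamma}\delta_e^2\tau_e\le12m\delta^2 .$$

The terms of $\dot U_\gamma$ carry distinct factors $\xi_e$, so $\|\dot U_\gamma\|^2=a(\gamma)$. In $\ddot U_\gamma$, the terms containing some $\ddot w_e$ have total norm at most $Ca(\gamma)$. The other terms carry distinct factors $\xi_e\xi_f$, so they are orthogonal and their sum has squared norm at most $2a(\gamma)^2$. Therefore
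$$\|\ddot U_\gamma\|\le Ca(\gamma)\le C\sqrt m\,\delta\,\|\dot U_\gamma\|. \tag{8}$$

The process $\tilde z_v$ is a sum over paths $\gamma\to v$ of $U_\gamma$ times a coefficient. That coefficient is independent of the weights and has second moment $\mu(\gamma)$. Two distinct paths differ in some edge. Negating the process on that edge shows that their terms are orthogonal, as are the derivatives of these terms. With (8), this gives
$$A_v:=\|\dot{\tilde z}_v\|^2=\sum_{\gamma\to v}\mu(\gamma)a(\gamma),\qquad \|\ddot{\tilde z}_v\|^2\le Cm\delta^2A_v .$$
By Lemma 3 and (2),
$$A=A_o=\sum_e\delta_e^2\tau_e\sigma_e^2\bar g_e. \tag{9}$$

Apply Lemma 4(a) to $z_v$ and use stationarity. Then apply Lemma 3, followed by Lemma 4(b) for $\tilde z_v$:
$$\mathbb E(z_v(0)z_v(1))_-\le\tfrac12\mathbb E(\dot z_v^2-z_v^2)_+=\tfrac12\mathbb E(\dot{\tilde z}_v^2-\tilde z_v^2)_+\le C\sqrt m\,\delta A_v .$$
A path $\gamma\to o$ has at most $m$ initial segments on which $a$ is nonzero, and on each of them $a\le a(\gamma)$. So $\sum_{v\text{ hidden}}b_vA_v\le mA$. The right side of (1), for the weights $w(0)$ and $w(1)$, is thus at most $Cm^{3/2}\delta A$.

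Lemma 1 applies to these weights. Indeed, the Hermite expansion of $T_e$ shows that $\rho_e$ is a convex combination of powers of $\cos\delta_e$, so $\rho_e\in[0,1]$. Taylor's formula gives $\|U_\gamma(1)-U_\gamma(0)-\dot U_\gamma\|\le\frac12\|\ddot U_\gamma\|$. By (8),
$$2\Big(1-\prod_{e\in\gamma}\rho_e\Big)=\|U_\gamma(1)-U_\gamma(0)\|^2\ge(1-C\sqrt m\,\delta)\,a(\gamma).$$
Finally, (1) and (2) yield
$$\mathbb E(\Phi(1)-\Phi(0))^2=2\mathbb E\Phi^2-2\mathbb E\Phi(0)\Phi(1)\ge(1-C\sqrt m\,\delta)A-Cm^{3/2}\delta A .$$
∎

We now pass from rotations to quantization cells. Regard $\Phi$ as a function $F(X,y)$, and write $\partial_e=\partial/\partial y_e$ and $\nabla_\delta F=(\delta_e\partial_eF)_{e\in E_m}$. For each $e\in E_m$, partition the line into intervals of length at most $\delta_e$. Let $\mathcal B$ be the $\sigma$-field generated by $X$, the cells of $y_e$ for $e\in E_m$, and the exact values of $y_e$ for $e\notin E_m$. Put $V_e=\operatorname{Var}(y_e\mid\mathcal B)\le\delta_e^2$.

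*Lemma 5:*
$$\big(\mathbb E\operatorname{Var}(F\mid\mathcal B)\big)^{1/2}\ge\Big(\sum_{e\in E_m}\mathbb E\big[(\partial_eF)^2V_e\big]\Big)^{1/2}-C\big(m^{3/2}\delta A\big)^{1/2}.$$

*Proof:* Expand $F$ in the orthonormal Hermite basis in $y$. Let $\nu_k$ be the second moment, over $X$, of the coefficient with multi-index $k$. Put $s_k=\sum_ek_e\delta_e^2$. Since $F$ is locally Lipschitz in $y$ with square-integrable gradient,
$$A=\sum_k\nu_ks_k,\qquad \mathbb E(\Phi(1)-\Phi(0))^2=2\sum_k\nu_k\Big(1-\prod_e\cos^{k_e}\delta_e\Big).$$
On $[0,1]$ we have $-\ln\cos x\le\frac12x^2(1+x^2)$. The last bracket is therefore at most $1-e^{-s_k/2}+\delta^2s_k/2$. Also, $s-2+2e^{-s/2}\ge c\min(s,s^2)$ for $s\ge0$. Proposition 4 now gives
$$\sum_k\nu_k\min(s_k,s_k^2)\le Cm^{3/2}\delta A. \tag{10}$$

Next we need a Poincaré inequality on cells. Let $I$ be a bounded interval, and let $y_0$ be the point of its closure nearest to zero. The density $\varphi$ decreases on $I$ away from $y_0$. Cauchy–Schwarz thus gives $(f(y)-f(y_0))^2\varphi(y)\le|I|\int_If'^2\varphi$ for $y\in I$. Integrate over $I$ and tensorize by the Efron–Stein inequality. For $G$ locally Lipschitz on each product cell, we obtain
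$$\operatorname{Var}(G\mid\mathcal B)\le\mathbb E\big[|\nabla_\delta G|^2\mid\mathcal B\big]. \tag{11}$$

Split $F=F_1+F_2$, where $F_1$ contains the Hermite terms with $s_k\le1$. Then
$$\mathbb E|\nabla_\delta F_2|^2=\sum_{s_k>1}\nu_ks_k,\qquad \sum_{e,f\in E_m}\delta_e^2\delta_f^2\,\mathbb E(\partial_e\partial_fF_1)^2\le\sum_{s_k\le1}\nu_ks_k^2 .$$
Apply (11) to each coordinate of $\nabla_\delta F_1$ and use (10). This shows that the gradient is nearly constant on cells:
$$\omega^2:=\mathbb E\big|\nabla_\delta F-\mathbb E[\nabla_\delta F\mid\mathcal B]\big|^2\le Cm^{3/2}\delta A .$$

Let $\alpha_e=\mathbb E[\partial_eF\mid\mathcal B]$ and $\Lambda=\sum_{e\in E_m}\alpha_ey_e$. By (11), $\mathbb E\operatorname{Var}(F-\Lambda\mid\mathcal B)\le\omega^2$. By conditional independence, $\operatorname{Var}(\Lambda\mid\mathcal B)=\sum_e\alpha_e^2V_e$. Two applications of the triangle inequality, the second using $V_e\le\delta_e^2$, give
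$$\big(\mathbb E\operatorname{Var}(F\mid\mathcal B)\big)^{1/2}\ge\Big(\mathbb E\sum_e\alpha_e^2V_e\Big)^{1/2}-\omega\ge\Big(\mathbb E\sum_e(\partial_eF)^2V_e\Big)^{1/2}-2\omega .$$
∎

*Proof of Theorem 1:* Let $1\le M\le B\le\Gamma$ be constants to be chosen. For $e\in E_m$, set
$$\bar K_e=\max\{K_e,\Gamma m^{3/2}\},\qquad \delta_e=\frac B{\bar K_e}\le\delta:=\frac B{\Gamma m^{3/2}}.$$
Write $\bar H=\sum_{e\in E_m}J_e/(12\bar K_e^2)$. By (6) and (9), $A\le CB^2\bar H$.

Take any quantizers with interval cells. Their cells are also intervals in the variables $y_e$. For $e\in E_m$, refine them by cutting at $\pm M$ and at all multiples of $\delta_e$. Let $\mathcal B$ be the resulting $\sigma$-field. Every decoder is $\mathcal B$-measurable, so its MSE is at least $\mathbb E\operatorname{Var}(F\mid\mathcal B)$.

The number of refined cells of edge $e$ inside $[-M,M]$ is
$$n_e\le K_e+2M/\delta_e+1\le(1+2M/B+1/\Gamma)\,\bar K_e .$$
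On each such cell $I$, the density $\varphi$ varies by a factor at most $e^{M\delta}$. The conditional variance on $I$ is therefore at least $e^{-M\delta}|I|^2/12$. Put $\psi_e=g_e(T_e)\,T_e'^2\,\varphi$. Two applications of Hölder's inequality give
$$\mathbb E\big[(\partial_eF)^2V_e\big]\ge\frac{e^{-M\delta}}{12}\sum_I|I|^2\int_I\psi_e\ge\frac{e^{-M\delta}}{12}\sum_I\Big(\int_I\psi_e^{1/3}\Big)^3\ge\frac{e^{-M\delta}}{12n_e^2}\Big(\int_{-M}^M\psi_e^{1/3}\Big)^3 .$$

Since $\varphi=p_e(T_e)T_e'$, a change of variables gives $\int_{\mathbb R}\psi_e^{1/3}=J_e^{1/3}$. Proposition 2, Lemma 2, and (6) give $\psi_e\le12J_e(1+|y|)^2\varphi$. The integral over $|y|>M$ is thus at most $\eta(M)J_e^{1/3}$, where $\eta(M)\to0$ and $\eta$ does not depend on the network.

Take $M$ large enough that $\eta(M)<1$. Lemma 5 yields
$$\sqrt{D^*(\mathbf K)}\ge\sqrt{\bar H}\left[\frac{e^{-MB/(2\Gamma)}(1-\eta(M))^{3/2}}{1+2M/B+1/\Gamma}-C\sqrt{\frac{B^3}\Gamma}\right].$$
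Choose $M$, then $B$, then $\Gamma$ large enough that the bracket exceeds $\sqrt{1-\varepsilon}$. These choices depend only on $\varepsilon$. ∎

## IV. Weight Quantization for Very Deep Networks

Call a network *layered* if every path from a source to $o$ has exactly $L$ edges. This allows any widths and connection patterns, but excludes skip connections and biases after the first layer. Write $D^*(K)$ and $H(K)$ when all edges have $K$ levels.

*Theorem 2:*

(a) Every layered network satisfying Assumption 1 obeys, for all $K\ge1$,
$$D^*(K)\ge c\,\min\{L/K^2,\ K^{-4/3}\}\ \mathbb E\Phi^2 .$$

(b) Consider the fully connected layered network with $n$ inputs equal to $1$ and hidden layers of width $n$. Let the weights be centered Gaussian, with variance $1/n$ in the first layer and $2/n$ afterwards, so that $\mathbb E\Phi^2=1$. For all $K,L$ and all sufficiently large $n$, there are quantizers with interval cells whose MSE is at most
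$$C\min\{L/K^2,\ K^{-4/3}\}.$$
They use $K$ levels on the last $m=\min\{L,\lceil K^{2/3}\rceil\}$ layers and one level on every other edge. The quantized network is run without decoding.

*Proof:* Use this value of $m$ in both parts.

(a) Every path from a source to $o$ has exactly $m$ edges in $E_m$. By (2) and (6), $\sum_{e\in E_m}J_e\ge\frac m2\mathbb E\Phi^2$. Since $m^3\le8K^2$, Theorem 1 with $\varepsilon=1/2$ gives $D^*(K)\ge c\,mK^{-2}\,\mathbb E\Phi^2$.

(b) If $m=L$, use Lloyd–Max quantizers and apply (2) and Propositions 1 and 3. Otherwise, replace the first $L-m$ layers of weights by independent copies, and call the new output $\Phi'$.

Given the preceding layer, the pairs $(z_v,z_v')$ in layer $j$ are independent, identically distributed, centered Gaussian vectors. By induction and the law of large numbers, their covariance converges in probability as $n\to\infty$. The limit has unit diagonal and off-diagonal entry $\cos\theta_j$. We have $\theta_{L-m}=\pi/2$. For the subsequent shared layers, the arc-cosine formula [15] gives
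$$\cos\theta_{j+1}=\cos\theta_j+\frac{\sin\theta_j-\theta_j\cos\theta_j}{\pi}.$$

On $[0,\pi/2]$ we have $\sin\theta-\theta\cos\theta=\int_0^\theta s\sin s\,ds\ge c\theta^3$. Hence $x_j=1-\cos\theta_j$ satisfies $x_{j+1}\le x_j-cx_j^{3/2}$. So $x_j^{-1/2}$ grows by at least $c/2$ per layer, and $x_L\le C/m^2$, as in [16].

The conditional covariance of $\Phi$ and $\Phi'$ is nonnegative. Fatou's lemma therefore gives
$$\limsup_{n\to\infty}\mathbb E(\Phi-\Phi')^2\le2x_L\le C/m^2.$$

Now apply Lloyd–Max quantizers to the last $m$ layers of $\Phi'$. By (2) and Propositions 1 and 3, this changes its output by at most $Cm/K^2$ in mean square. For large $n$, the total MSE is at most $C(m^{-2}+m/K^2)\le CK^{-4/3}$.

This bound is an average over the replacement weights, so some fixed choice of them achieves it. Those fixed values are the required one-level quantizers. ∎

For the network in (b), equations (2) and (6) give $H(K)\ge L/(24K^2)$. At large width it follows that
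$$\frac{D^*(K)}{H(K)}\le\frac{CK^{2/3}}{L}.$$
This ratio tends to zero whenever $K=o(L^{3/2})$. The threshold in Corollary 1 for the validity of the high-rate formula is therefore sharp up to its constant.

Storage can also be reduced without bound in this range. Suppose $2\le K\le L^{3/2}$, and apply (b) with $rK$ levels, where $r$ is a sufficiently large absolute integer. By (a), the resulting scheme has smaller MSE than every scheme with $K$ interval cells per edge, including the design of [1]. It uses $O(K^{2/3}/L)$ times as many index bits. As usual, reproduction levels are fixed in advance and are not counted.

## V. Conclusion

For ReLU networks with independent, symmetric, log-concave weights, $\frac32\log_2L+O_\varepsilon(1)$ bits per weight suffice for functional high-rate theory to be accurate, whatever the widths and connections. From that resolution on, its formula is within a factor $1\pm\varepsilon$ of the optimum over interval quantizers and arbitrary decoders. Ordinary quantization comes within a factor $1+\varepsilon$ of this optimum with one extra bit. When $K=o(L^{3/2})$, the formula can overestimate the error by an unbounded factor.

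The converse does not cover disconnected cells, joint encoding of several weights, or the dependent weights produced by training. Our uniform upper bound on $D^*$ uses the conditional-mean decoder, so we have not shown that the functional design attains $H$ uniformly without decoding. We also do not know whether the one-bit comparison, with optimal decoders on both sides, persists below the threshold.
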